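# The Cost of Second-Order Stationarity in Generalized Meta Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized meta federated learning (FL) trains a shared model for its average loss after $\nu$ local fine-tuning steps. Its convergence theory assumes Lipschitz Hessians but guarantees only a small gradient. In ordinary FL, the same assumption also rules out curvature below $-\gamma$ at a cost polynomial in $1/\gamma$. We prove that this upgrade is impossible once fine-tuning enters the objective. For every $\nu\ge1$, every stepsize and small $\gamma$, gradient and Hessian queries find such a point in dimension $d$ with worst-case probability $O(\gamma^d)$, whatever their number, even for three convex losses. When all local information is available, the optimal query complexity is $\Theta(\gamma^{-d})$ for fixed $d\ge6$ and the customary gradient tolerance. We then show that two or more fine-tuning steps of size $1/L$ can embed any bounded function with Lipschitz gradient in the meta loss. In that regime, even coming within a constant distance of a second-order stationary point takes $\Omega(\gamma^{-(d-2)/4})$ queries. All lower bounds hold for randomized algorithms with noiseless oracles.

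## 1 Introduction

In federated learning, $N$ agents with losses $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ train a common model through a server. Meta FL [2] follows model-agnostic meta learning [3] and scores this model after each agent has taken one gradient step. Jamali, Saber and Bae [1] allow any number $\nu$ of steps, which gives the objective

$$F(w)=\frac1N\sum_{i=1}^N F_i(w),\qquad F_i(w)=f_i(w^i_\nu),\qquad w^i_{l}=w^i_{l-1}-\alpha\nabla f_i(w^i_{l-1}),\quad w^i_0=w. \tag{1}$$

Assuming that the Hessians of the $f_i$ are Lipschitz, they prove that $\nabla F$ is Lipschitz and that a variant of federated averaging reaches $\mathbb E\|\nabla F\|^2\le\epsilon$ in $O(\epsilon^{-3/2})$ rounds. A point with a small gradient may be a saddle. For $\nu=0$, Lipschitz Hessians allow strict saddles to be escaped in polynomial time [7, 8]. It is therefore natural to ask whether the guarantee of [1] can be raised to second order under its own assumptions.

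The related analyses that we know of concern first-order stationarity or the accuracy of meta gradients. They include [4] for multi-step meta learning and, more recently, [5, 6]. On the lower-bound side, approximate stationary points of nonsmooth Lipschitz functions cannot be found [9], or even approached [10], efficiently. The closest work is by Guan and So [11], who prove hardness of second-order optimization of functions with Lipschitz gradients for deterministic algorithms with a second-order oracle. These results do not apply directly to (1), where the algorithm queries losses that do have Lipschitz Hessians.

This paper answers the question in the negative. We determine the exact exponent of the query complexity, and we show that the difficulty arises only below a curvature level set by one term of the smoothness constant of [1]. We then use the second fine-tuning step to rule out even approaching a solution. Our lower bounds allow randomization and arbitrary local oracles. To our knowledge, both the tight exponent and the hardness of approach are new even for general functions with Lipschitz gradients.

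The proofs borrow several classical ideas: the contact-set argument of Alexandrov, Bakelman, Pucci and Jensen [12], Whitney's extension [13], Lasry–Lions regularization [14], and the hidden paths and chains of [15, 16]. Hiding information across many scales also appears in [10].

## 2 Second-Order Stationarity under Multiple Fine-Tuning Steps

### 2.1 Solution Concept

The chain rule gives

$$\nabla F_i(w)=\big(I-\alpha\nabla^2f_i(w^i_0)\big)\cdots\big(I-\alpha\nabla^2f_i(w^i_{\nu-1})\big)\nabla f_i(w^i_\nu). \tag{2}$$

This expression need not be differentiable, so we state the curvature condition without a Hessian.

**Definition 1.** A point $w$ is an $(\epsilon,\gamma)$-second-order stationary point (SOSP) of $F$ if $\|\nabla F(w)\|^2\le\epsilon$ and

$$F(w+u)\ge F(w)+\langle\nabla F(w),u\rangle-\tfrac\gamma2\|u\|^2-o(\|u\|^2)\qquad\text{as }u\to0. \tag{3}$$

Where $F$ is twice differentiable, (3) means $\nabla^2F(w)\succeq-\gamma I$. Every local minimizer is an SOSP. The customary choice of tolerances is $\epsilon=\gamma^4$.

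### 2.2 Query Model

A *second-order query* $(i,w)$ returns $f_i(w)$, $\nabla f_i(w)$ and $\nabla^2f_i(w)$. A *local query* returns the germ of $f_i$ at $w$, that is, $f_i$ up to agreement on some neighborhood of $w$. The germ determines every derivative that exists.

An algorithm makes at most $T$ adaptive queries, may use randomness, and outputs a point. Computation and communication are free. Second-order queries thus cover the exact, first-order and Hessian-free algorithms of [1], as well as their perturbed variants.

An *evaluation* at $w$ consists of the $N(\nu+1)$ queries along the trajectories in (1). A second-order evaluation gives $F(w)$ and $\nabla F(w)$. A local evaluation gives the germ of $F$, and so decides whether $w$ is an SOSP. For $C^3$ losses, third derivatives suffice for this test.

## 3 Complexity Analysis

### 3.1 Assumptions

**Assumption 1.** Each $f_i$ is $C^2$ and bounded below. It satisfies $\|\nabla f_i\|\le B$ and $\|\nabla^2f_i\|\le L$, and its Hessian is $\rho$-Lipschitz. Moreover, $F(0)-\inf F\le\Delta$.

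This collects Assumptions 1–3 of [1]. Our instances also satisfy the other two assumptions there, because they have no sampling noise and the similarity bounds follow from Assumption 1.

We use two facts from [1, Appendix B]. The Jacobian $J_i(w)$ of $w\mapsto w^i_\nu$ is $(\Lambda/B)$-Lipschitz, and $\nabla F$ is $L_F$-Lipschitz, where

$$L_F=L(1+\alpha L)^{2\nu}+\Lambda,\qquad \Lambda=B\alpha\rho(1+\alpha L)^{\nu-1}\sum_{l=0}^{\nu-1}(1+\alpha L)^l .$$

Throughout, $K=1+L_F/\gamma$. The $C^k$ norm of a function is the supremum of the operator norms of its derivatives of orders $0,\dots,k$.

### 3.2 Auxiliary Lemmas

The first lemma shows that Hessians of the losses determine the curvature of $F$ up to an error $\Lambda$.

**Lemma 1.** Let $S(w)=\frac1N\sum_iJ_i(w)^\top\nabla^2f_i(w^i_\nu)J_i(w)$. There is $C_1\ge1$, depending only on $\alpha,\nu,L,\rho$, such that for all $w,u$,

$$\big|F(w+u)-F(w)-\langle\nabla F(w),u\rangle-\tfrac12u^\top S(w)u\big|\le\tfrac\Lambda2\|u\|^2+C_1\|u\|^3 .$$

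*Proof:* See Appendix A.

Next, SOSPs cannot be arbitrarily rare around an approximate local minimizer.

**Lemma 2.** Let $0<r\le\sqrt\epsilon/(2\gamma)$. If $F\ge F(c)-\gamma r^2/8$ on the closed ball of radius $r$ about $c$, then $(\epsilon,\gamma)$-SOSPs fill at least a fraction $(4K)^{-d}$ of that ball.

*Proof:* See Appendix B.

The last lemma hides an oscillation in the third derivative of a function. Fix $t\in(0,1)$. We call a point *bad* for $\varphi$ if, near that point, $\varphi$ is a cubic polynomial whose mixed third derivatives vanish and $\partial_j^3\varphi=t$ for some $j$.

**Lemma 3.** Let $\eta>0$, and fix a randomized algorithm that makes local queries to a function on $\mathbb R^d$ at $T$ distinct points. There is a random $C^\infty$ function $\varphi$, with $\|\varphi\|_{C^2}\le\eta$ and $\|D^3\varphi\|\le2$, such that:

(a) All $T$ points are bad with probability at least $(1-t^d)^T-\eta$.

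(b) If the algorithm reads only derivatives of order at most two and then selects one of its points, that point is bad with probability at least $1-t^d-\eta$.

*Proof:* See Appendix C.

### 3.3 Complexity Results

**Theorem 1 (upper bounds).** Suppose that Assumption 1 holds.

(a) If $\gamma=2\Lambda+\eta$ with $\eta\in(0,1]$, then $O(1+\Delta\epsilon^{-1}+\Delta\eta^{-3})$ second-order evaluations find an $(\epsilon,\gamma)$-SOSP. The constant does not depend on $d$.

(b) For any $\gamma>0$ and $0<r\le\sqrt\epsilon/(2\gamma)$, a point within distance $r$ of an $(\epsilon,\gamma)$-SOSP can be found with $(9\sqrt K)^d\big(1+32\Delta/(\gamma r^2)\big)$ second-order evaluations.

(c) After (b), another $\lceil3(4K)^d\rceil$ local evaluations find an $(\epsilon,\gamma)$-SOSP with probability at least $0.95$.

*Proof:* See Appendix D.

**Theorem 2 (lower bounds).** Fix $\nu\ge1$ and $\alpha,B,L,\rho,\Delta>0$. There is $\gamma_0>0$ such that the following holds for every $d\ge1$. Suppose that

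$$0<\gamma\le\gamma_0,\qquad \sqrt\epsilon\le\frac{\alpha B\gamma}{256},\qquad t:=\frac{40\sqrt d\,\gamma}{\alpha B\rho}<1 .$$

For every $T$, every $\eta>0$ and every randomized $T$-query algorithm, there are three convex $C^\infty$ losses satisfying Assumption 1 on which the algorithm outputs an $(\epsilon,\gamma)$-SOSP with probability at most

(a) $1-(1-t^d)^{T+1}+\eta$, if it uses local queries;

(b) $t^d+\eta$, if it uses second-order queries.

*Proof:* See Appendix E.

**Remark 1.** By Theorem 2(a), success probability $1/2$ requires $T+1\ge t^{-d}/2$. Take $\epsilon=\gamma^4$, and fix $N=3$, $d\ge6$ and the other constants. Theorem 1(b) and (c), with $r=\gamma/2$, give a matching upper bound. The randomized local query complexity is therefore

$$\Theta(\gamma^{-d})=\Theta(\epsilon^{-d/4}).$$

For $\nu=0$ we have $\Lambda=0$, and Theorem 1(a) gives a dimension-free polynomial bound instead.

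**Remark 2.** The bound in Theorem 2(b) does not depend on $T$. No choice of rounds, local updates, batch sizes or injected noise can give the algorithms of [1] a second-order guarantee at these tolerances. Also, the bound in (a) is below one for small $\eta$, so no finite budget suffices for a deterministic algorithm, even with local queries.

## 4 Approaching a Second-Order Stationary Point

The losses in Theorem 2 oscillate on a very fine scale, so a rejected output may lie very close to an SOSP. We now show that, with multiple fine-tuning steps, it is also hard to come close.

We take $\alpha=L=1$. Dividing the losses by $\alpha$ leaves the trajectories unchanged and gives the case $\alpha=1/L$ in general. The letter $C$ denotes absolute constants.

### 4.1 Two Steps Realize Every Smooth Function

Call $h:\mathbb R^n\to\mathbb R$ *normalized* if $|h|\le1$, $\|\nabla h\|\le1$ and $\nabla h$ is $1$-Lipschitz. Write $w=(x,y)\in\mathbb R\times\mathbb R^n$ and $d=n+1$.

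**Lemma 4.** Let $\nu\ge2$ and $n\ge1$. There are $\kappa\ge d^{-C}$, an open interval $\mathcal I$ and a quadratic $V$ with the following property. For every normalized $h$ there are two losses, satisfying Assumption 1 with $\alpha=L=1$, $B=C\nu$ and $\rho=\Delta=C$, such that:

(a) $F(x,y)=V(x)+\kappa h(y)$ for $x\in\mathcal I$.

(b) $\|\nabla F(x,y)\|\ge1$ for $x\notin\mathcal I$.

(c) A local query to either loss can be answered with at most $2d$ local queries to $h$.

*Proof:* See Appendix F.

In the construction, the first step collapses a slab onto a hyperplane. The second step reads the normal derivative of the loss on that hyperplane, and this derivative can be prescribed freely. In this regime, then, $F$ has no regularity beyond the Lipschitz gradient established in [1].

### 4.2 Hardness of Approach

The next function has negative curvature everywhere except near a hidden lattice. It is built from a network of narrow channels, each draining into a channel of twice its scale.

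**Lemma 5.** Let $n\ge2$, $Q\ge625$ and $T\ge1$. There is a random normalized $h:\mathbb R^n\to\mathbb R$ with the following property. Let $\mathcal Z$ be the set where $h$ satisfies (3) with $\gamma=1/(4Q)$. Any randomized algorithm making $T$ local queries to $h$ outputs a point within distance $1/4$ of $\mathcal Z$ with probability at most

$$T^2\sqrt Q\,\big(31/\sqrt Q\big)^n+2^{-n}.$$

*Proof:* See Appendix G.

**Theorem 3.** Let $\nu\ge2$, $d\ge3$ and $N=2$, with the constants of Lemma 4. There is $\gamma_d\ge d^{-C}$ such that the following holds for all $\epsilon<1$ and $0<\gamma\le\gamma_d$. Suppose that a randomized algorithm, on every instance, outputs a point within distance $1/4$ of an $(\epsilon,\gamma)$-SOSP with probability at least $1/2$. Then its number of local queries satisfies

$$T\ge(\gamma_d/\gamma)^{(d-2)/4}.$$

*Proof:* See Appendix H.

## 5 Conclusion

Under the assumptions of [1], the first-order guarantee for generalized meta FL extends at polynomial cost to curvature tolerances above $2\Lambda$. For tolerances below a constant multiple of $\alpha B\rho/\sqrt d$, gradient and Hessian queries fail at every budget. With local queries the optimal exponent of $1/\gamma$ is $d$. With at least two steps of size $1/L$, merely approaching a solution is exponentially hard in $d$.

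For the problem of approach, our exponents differ by a factor of about two. We also do not know whether Theorem 3 extends to $\nu=1$ or to $\alpha<1/L$. We make no claim about weaker solution concepts that average Hessians over a neighborhood.

## Appendix A. Proof of Lemma 1

Fix an agent and put $A=(1+\alpha L)^\nu$. Moving $w$ by $u$ moves $w_\nu$ by $z=Ju+e$, where $\|z\|,\|Ju\|\le A\|u\|$ and $\|e\|\le\Lambda\|u\|^2/(2B)$.

Let $g$ and $H$ be the gradient and Hessian of the loss at $w_\nu$. The loss changes by $\langle g,z\rangle+\frac12z^\top Hz$, up to an error of at most $\rho A^3\|u\|^3/6$. Moreover,

$$|\langle g,e\rangle|\le\tfrac\Lambda2\|u\|^2,\qquad |z^\top Hz-(Ju)^\top H(Ju)|\le LA\tfrac\Lambda B\|u\|^3 .$$

Averaging over the agents proves the lemma. ∎

## Appendix B. Proof of Lemma 2

For $\|p\|\le\gamma r/4$, minimize

$$F(w)+\tfrac\gamma2\|w-c\|^2-\langle p,w-c\rangle$$

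over the ball. The value at $c$ is $F(c)$, while the value on the boundary is at least $F(c)+\gamma r^2/8$. Hence every minimizer $w$ is interior, and

$$\nabla F(w)+\gamma(w-c)=p. \tag{4}$$

This gives $\|\nabla F(w)\|\le5\gamma r/4\le\sqrt\epsilon$. Minimality and (4) give (3), so $w$ is an SOSP.

As $p$ varies, these minimizers form a compact set. The left side of (4) is a $\gamma K$-Lipschitz map that sends this set onto a ball of radius $\gamma r/4$. Such a map multiplies volume by at most $(\gamma K)^d$, which proves the lemma. ∎

## Appendix C. Proof of Lemma 3

The function $\varphi$ will consist of $T$ layers of noise and one oscillating layer. Each layer of noise conceals the layer that follows it. Fix a small $\zeta>0$.

**The modified algorithm.** Let $\mathcal A$ be the given algorithm, extended arbitrarily to all sequences of answers. Define $\mathcal A'$ to run $\mathcal A$, adding the cubic

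$$\tfrac16\sum_{j=1}^d a_{ij}(w-w_i)_j^3$$

to the germ returned at the $i$-th query point $w_i$. The $a_{ij}$ are independent, equal to $t$ with probability $1-t$ and to $t-1$ with probability $t$.

**Noise layers.** Take a uniformly shifted grid of cubic cells of side $s$. The *core* of a cell $\Omega$ is the open concentric cube that has a fraction $1-\zeta$ of its volume. Let $\chi_\Omega$ be a smooth cutoff with values in $[0,1]$, equal to one on the core and supported in the interior of $\Omega$. We use translates of a single cutoff. A noise layer of amplitude $\sigma$ is

$$\sigma\sum_\Omega\chi_\Omega(w)P_\Omega(w-c_\Omega),$$

where $c_\Omega$ is the center of $\Omega$, and the $P_\Omega$ are polynomials of degree at most two with independent coefficients uniform on $[-1,1]$.

**Masking.** Fix smooth functions $g$ and $R$, and let $Y$ be a noise layer on a fixed grid. Compare the runs of one algorithm on $g+Y$ and on $g+Y+R$.

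Suppose that the transcripts agree so far. Suppose also that the next query lies in the core of an unvisited cell, and that $R$ is a polynomial of degree at most two near it. The polynomial of that cell is fresh in both runs, and adding $R$ translates its coefficient vector. The two answers are therefore within total variation distance $C_{d,s}\|R\|_{C^2}/\sigma$.

Couple the answers one at a time. If $\|R\|_{C^2}$ is small enough, then outside an event of probability $\zeta$ the runs agree for as long as these conditions hold, up to $T$ queries. If $g$, $R$ and the grid are random and independent of the coefficients of $Y$, we apply this conditionally on them.

**Choice of the layers.** Put $\varphi_0=0$ and $\varphi_m=\varphi_{m-1}+Y_m$ for $m\le T$, where the $Y_m$ are independent noise layers. Let $e_m$ be the probability that the first $m$ queries of $\mathcal A'$ on $\varphi_m$ fail to lie in cores of distinct cells of $Y_m$. We choose the layers inductively so that $e_m\le m(T+2)\zeta$.

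The first $m$ queries of $\mathcal A'$ on $\varphi_{m-1}$ are distinct. We can therefore choose the side $s_m$ so small that they are pairwise more than $\sqrt d\,s_m$ apart with probability at least $1-\zeta$. These queries are independent of the new grid. Thus they lie in cores of distinct new cells, except with probability $(T+1)\zeta$.

Next choose the amplitude so small that $\|Y_m\|_{C^3}\le\min\{\eta,1\}/(2T)$ and, for $m\ge2$, masking applies with $Y=Y_{m-1}$ and $R=Y_m$. Agreement of the first $m-1$ answers implies agreement of the first $m$ queries. Hence $e_m\le e_{m-1}+(T+2)\zeta$, with $e_0=0$.

**The oscillating layer.** Consider the $1$-periodic step function that equals $t$ on $[0,1-t)$ and $t-1$ on $[1-t,1)$. It has mean zero. Mollify it so that its germ changes only on a set of measure at most $\zeta$ per period. Taking mean-zero primitives three times gives a smooth periodic function $\psi$ with $|\psi'''|\le1$.

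Choose one more grid as above, this time for all $T$ queries of $\mathcal A'$ on $\varphi_T$. With independent uniform phases $\omega_{\Omega,j}\in[0,1]$, set

$$R(w)=\sum_\Omega\chi_\Omega(w)\,\delta^3\sum_{j=1}^d\psi\big(w^{(j)}/\delta+\omega_{\Omega,j}\big),\qquad\varphi=\varphi_T+R,$$

where $w^{(j)}$ is the $j$-th coordinate. As $\delta\to0$, we have $\|R\|_{C^2}=O(\delta)$ and $\|D^3R\|\le1+O(\delta)$. So $\varphi$ obeys the stated bounds for small $\delta$.

Compare $\mathcal A$ on $\varphi$ with $\mathcal A'$ on $\varphi_T$. In the core of an unvisited cell of the last grid, the phases are fresh. We can couple them to $(a_{ij})_j$ so that, except with probability $d\zeta$, the germ of $R$ at $w_i$ is the cubic added by $\mathcal A'$ plus a quadratic with Taylor coefficients $O(\delta)$. For small $\delta$, the fresh polynomial of $Y_T$ masks this quadratic as before.

Thus, except with probability $((T+1)(T+2)+Td)\zeta$, the two runs query the same points, and $w_i$ is bad whenever some $a_{ij}=t$. Choose $\zeta$ at the outset so that this error is at most $\eta$.

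The rows of $(a_{ij})$ are independent, and each contains the value $t$ with probability $1-t^d$. This proves (a). In case (b), the added cubics are invisible to $\mathcal A$. The index selected in the run of $\mathcal A'$ is then independent of $(a_{ij})$, which proves (b). ∎

## Appendix D. Proof of Theorem 1

**(a)** Start at $0$ and repeat the following steps.

- If $\|\nabla F(w)\|^2>\epsilon$, take a gradient step of size $1/L_F$. This lowers $F$ by at least $\epsilon/(2L_F)$.
- Otherwise, if $S(w)$ has an eigenvalue below $-\Lambda-\eta$, move a distance $\eta/(4C_1)$ along its eigenvector, with the sign that makes the linear term nonpositive. By Lemma 1, this lowers $F$ by at least $\eta^3/(64C_1^2)$.

If neither case applies, Lemma 1 shows that $w$ is an $(\epsilon,2\Lambda+\eta)$-SOSP. The total decrease is at most $\Delta$.

**(b)** Put $e=\gamma r^2/32$ and start at $c=0$. Evaluate $F$ and $\nabla F$ on a maximal $r/(4\sqrt K)$-separated subset of the ball of radius $r$ about $c$, chosen to contain $c$. This set has at most $(9\sqrt K)^d$ points. Linearizing at the nearest of them gives a function $\hat F$ with $|\hat F-F|\le e$ on the ball.

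If $\hat F(w)\le F(c)-2e$ at some $w$ in the ball, move $c$ to $w$ and repeat. Each move lowers $F$ by at least $e$, so there are at most $\Delta/e$ moves. At termination, $F\ge F(c)-3e$ on the ball, and Lemma 2 places an SOSP in it.

**(c)** Test independent uniform points of the final ball. By Lemma 2, all tests fail with probability at most $\exp(-3)<0.05$. ∎

## Appendix E. Proof of Theorem 2

**The losses.** Put $b=B/2$, $a=\alpha b/8$, $v=(1,\dots,1)/\sqrt d$ and $x=\langle v,w\rangle$. Choose smooth functions as follows.

- $G$ is constant far to the left and has $G'=b$ on $[-(\nu+2)\alpha b,\infty)$. It satisfies $0\le G''\le\min\{L/2,1/\alpha\}$ and $|G'''|\le\rho/2$.
- $U(s)=s^2/2$ on $[0,a]$, with $0\le U''\le1$ everywhere and $U''=0$ on $[2a,\infty)$.
- $\chi(w)=1$ for $\|w\|\le a$, and $\chi(w)=0$ for $\|w\|\ge2a$.

For a smooth $\varphi$ with $\|\varphi\|_{C^2}\le\eta'$ and $\|D^3\varphi\|\le2$, define

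$$f_1=G(x)+\mu\sqrt{1+\|w\|^2}+\tfrac\rho4\chi\varphi,\qquad f_2=G(-x),\qquad f_3=\gamma U(\|w\|).$$

The first three derivatives of $U(\|w\|)$ are bounded independently of $d$. Choose $\gamma_0$ so that $f_3$ obeys the bounds of Assumption 1 and $\alpha\gamma\nu\le1/2$.

With all other parameters fixed, take $\mu>0$ small, and then take $\eta'\le\min\{\eta,\mu\}$ much smaller. The second term of $f_1$ is strongly convex on the support of $\chi$, so $f_1$ is convex. All three losses obey the required bounds. The $O(\mu)$ terms below are uniform in $w$ and $\varphi$.

**Outside the ball $\|w\|<a$.** First omit the last two terms of $f_1$. By (2), the meta function of $G$ has derivative in $[0,b]$, and this derivative equals $b$ on $[-\alpha b,\infty)$. Hence $\langle\nabla F_1+\nabla F_2,w\rangle\ge0$ everywhere.

For the third agent, $(1-\alpha\gamma)^\nu\ge1/2$ gives $\|w_\nu\|\ge\|w\|/2$. The radial derivative of $F_3$ is therefore at least $\gamma a/4$ when $\|w\|\ge a$.

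Restoring the omitted terms changes the gradient and Hessian of $f_1$ by $O(\mu)$. It therefore changes each trajectory point, and each factor in (2), by $O(\mu)$. For $\|w\|\ge a$, the radial derivative of $F$ is at least

$$\gamma a/12-O(\mu)>\gamma a/16\ge\sqrt\epsilon .$$

So all SOSPs lie in the open ball, and the infimum of $F$ is attained there. The unperturbed objective is minimized at $0$, so $F(0)-\inf F=O(\mu)\le\Delta$.

**Inside the ball.** The first step of agent 1 is

$$w_1=w-\alpha bv-\alpha\mu\nabla\sqrt{1+\|w\|^2}-\tfrac{\alpha\rho}4\nabla\varphi(w).$$

Since $\alpha b=8a$, the points $w_1,\dots,w_\nu$ lie outside the support of $\chi$, in the region where $G$ is affine. As a function of $w_1$, the final loss has gradient $bv+O(\mu)$ and Hessian $O(\mu)$. The chain rule gives

$$\nabla^2F_1(w)=-\tfrac{\alpha b\rho}4D^3\varphi(w)[v]+O(\mu).$$

In the ball we also have $\nabla^2F_2=0$ and $\nabla^2F_3\preceq\gamma I$. At a bad point with $\partial_j^3\varphi=t$, it follows that

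$$3\,\partial_j^2F\le\gamma-\frac{\alpha b\rho\,t}{4\sqrt d}+O(\mu)=-4\gamma+O(\mu)<-3\gamma .$$

Hence no bad point is an SOSP.

**The reduction.** A query to any loss can be answered by one query of the same kind to $\varphi$ at the same point. Append the output as a query, drop repeated points, and pad to $T+1$ distinct points. Lemma 3, applied with $\eta'$, gives the claimed bounds on average over $\varphi$. They therefore hold for some fixed $\varphi$. ∎

## Appendix F. Proof of Lemma 4

**An extension of $h$.** We first construct a $C^2$ function $E(x,y)$, supported in $|x|\le1$, such that

$$E(0,y)=0,\qquad\partial_xE(0,y)=h(y). \tag{5}$$

Its $C^2$ norm and the Lipschitz constant of its Hessian will be at most $d^C$.

For $s=2^{-j}$, take the $n+1$ grids of side $s$ in $\mathbb R^n$ shifted by $\frac{is}{n+1}(1,\dots,1)$, for $i=0,\dots,n$. Each coordinate of a point is closer than $s/(2n+2)$ to the walls of at most one grid. Every point therefore lies at least this deep inside some cube.

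On each cube, take a product of one-dimensional cutoffs that is supported in the interior and equals one at this depth. Dividing by the sum of these products, which is at least one, gives a partition of unity $\{\phi_\Omega\}$. At most $n+1$ terms are nonzero near any point, and $\|D^k\phi_\Omega\|\le d^Cs^{-k}$ for $k\le3$. Set

$$h_j=\sum_\Omega\phi_\Omega P_\Omega,$$

where $P_\Omega$ is now the first-order Taylor polynomial of $h$ at the center of $\Omega$.

Let $\theta$ be smooth and compactly supported in $\{1/2<|x|<2\}$, with $\sum_{j\in\mathbb Z}\theta(2^jx)=1$ for $x\ne0$. Define

$$E(x,y)=x\sum_{j\ge1}\theta(2^jx)h_j(y).$$

To bound its derivatives, fix $y_0$ and let $P$ be the first-order Taylor polynomial of $h$ at $y_0$. For a cube containing $y_0$, the affine function $P_\Omega-P$ has absolute value at most $ns^2$ at $y_0$ and gradient norm at most $\sqrt n\,s$. Therefore $\|D^k(h_j-P)(y_0)\|\le d^Cs^{2-k}$ for $k\le3$. Write

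$$E=x\Big(\sum_{j\ge1}\theta(2^jx)\Big)P(y)+\sum_{j\ge1}x\,\theta(2^jx)(h_j-P)(y).$$

At $(x,y_0)$, the first term has bounded derivatives up to order three, and it equals $xP(y)$ for $|x|\le1/2$. In the second term, at most two indices contribute, both with $2^{-j}$ comparable to $|x|$. Its derivatives of order $k\le3$ at $(x,y_0)$ are thus at most $d^C|x|^{3-k}$.

It follows that $D^3E$ is bounded by $d^C$ off the hyperplane $x=0$. As $x\to0$, the derivatives of order at most two converge, uniformly in $y_0$, to those of $xP(y)$ at $(0,y_0)$. These limits involve only $h(y_0)$ and $\nabla h(y_0)$, so they are continuous. Hence $E$ is $C^2$, has the stated bounds, and satisfies (5).

For $x\ne0$, the germ of $E$ uses at most $2(n+1)$ Taylor polynomials of $h$. At $(0,y)$, it uses only the germ of $h$ at $y$. The losses below depend on $h$ only through $E$, so this proves (c).

**The losses.** Put $R=96\nu$ and $\mathcal I=(1,1+2R)$. Choose a smooth $g$ with $0\le g''\le1$ and $|g'''|\le C$ such that:

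- $g$ is constant far to the left, and $g'=4$ on $[-5\nu,0]$;
- $g'(1)=9/2$, $g''=1$ on $\mathcal I$, and $g''=0$ beyond $2+2R$.

Choose $\kappa'\in[d^{-C},1]$, independently of $h$, so that $\kappa'E$ has $C^2$ norm at most one and a $1$-Lipschitz Hessian. Let

$$f_1(x,y)=g(x)-\kappa'E(x+7/2,\,y).$$

The second term is supported in the strip $-9/2\le x\le-5/2$, where $g''=0$. Hence $\|\nabla^2f_1\|\le1$.

Let $f_2$ be a smooth function of $x$ alone, symmetric about the midpoint $x_c=1+R$. Require $0\le f_2''\le1/(2\nu)$ and $|f_2'''|\le C$, with $f_2''=1/(2\nu)$ on $\mathcal I$ and $f_2''=0$ at distance at least one from $\mathcal I$. Both losses are bounded below, have gradient norm at most $C\nu$, and have $C$-Lipschitz Hessians.

**Proof of (a).** For $x\in\mathcal I$, the first step of agent 1 leads to $(x-g'(x),y)=(-7/2,y)$. By (5), the second step leads to $(-15/2+\kappa'h(y),\,y)$, which is to the left of the strip. Every later step subtracts $4$ from the first coordinate, which stays in $[-5\nu,0]$. Thus $F_1=\text{const}+4\kappa'h(y)$. Since $F_2$ is quadratic on $\mathcal I$, (a) holds with $\kappa=2\kappa'$.

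**Proof of (b).** We have $\partial_xf_1\ge0$ everywhere, and $\partial_xf_1\ge3$ on the strip, which has width two. So a trajectory of agent 1 meets the strip at most once. The matrix factors in (2) have norm at most two on the strip and at most one elsewhere.

If $x\le1$, or if the trajectory meets the strip, then it ends where $\|\nabla f_1\|\le5$, and so $\|\nabla F_1\|\le10$. In all other cases, (2) gives $\partial_xF_1\ge0$.

For agent 2 and $x\notin\mathcal I$, the bound $(1-\frac1{2\nu})^\nu\ge\frac12$ shows that the trajectory ends at least $R/2$ from $x_c$. Hence $F_2'(x)$ has the sign of $x-x_c$, and $|F_2'(x)|\ge R/(8\nu)=12$.

Together these bounds give $\partial_xF\le-1$ to the left of $\mathcal I$ and $\partial_xF\ge1$ to its right. This proves (b). It also shows that $F(x_c,0)-\inf F\le2\kappa\le4$. Translating $(x_c,0)$ to the origin completes the proof. ∎

## Appendix G. Proof of Lemma 5

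**The channels.** For $m=0,\dots,T+1$, put $\ell_m=2^{m-T}$ and $r_m=5\ell_m/\sqrt Q$. For $m\ge1$, let $\Gamma_m$ be an independent uniform shift of the lattice $(2\ell_m/\sqrt n)\mathbb Z^n$. Every point of $\mathbb R^n$ is within $\ell_m$ of $\Gamma_m$.

A *channel* is a directed segment. The *parameter* $s$ of a point on a channel is its distance from the start. We use the following channels.

- Level $0$ consists of all segments of length $5\ell_0$ that end at a point of $\Gamma_1$.
- For $1\le m\le T$, level $m$ has one channel for each $z\in\Gamma_m$. It starts $3\ell_m$ before $z$, passes through $z$, and ends at the point of $\Gamma_{m+1}$ nearest to $z$. Almost surely this nearest point is unique and differs from $z$.

Channels of level $m$ have length at most $5\ell_m$. Minimizing over all channel points $z$ with their parameters $s$, define

$$h_0(y)=\min_{(z,s)}\Big[\tfrac Q2\|y-z\|^2-\tfrac{s^2}2\Big],\qquad h_1(x)=\max_y\big[h_0(y)-Q\|x-y\|^2\big],\qquad h=\frac{h_1}{2Q}.$$

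In this appendix both $x$ and $y$ range over $\mathbb R^n$. The minimum is attained, because the pairs $(z,s)$ form a closed set with $0\le s\le5$.

Every $y$ lies on a level-$0$ channel with parameter at least $3\ell_0$, so $-25/2\le h_0<0$. A minimizing pair therefore has $s>0$. It also cannot be the end of a channel of level $m<T$, because the same point lies on a channel of level $m+1$ with the larger parameter $3\ell_{m+1}=6\ell_m$. Hence every minimizing point is interior to its channel or belongs to $\Gamma_{T+1}$.

**Smoothness.** The function $c(y)=\frac Q2\|y\|^2-h_0(y)$ is a maximum of affine functions, so it is convex. Completing the square gives

$$h_1(x)=Q\|x\|^2-\min_y\big[c(y)+\tfrac Q2\|y-2x\|^2\big].$$

The last term is a Moreau envelope evaluated at $2x$. It is convex in $x$, with a $4Q$-Lipschitz gradient. Consequently $\nabla h_1$ is $2Q$-Lipschitz.

The unique optimizer $y$ is characterized by $Q(2x-y)\in\partial c(y)$, and $\nabla h_1(x)=2Q(y-x)$. Comparing $y$ with $x$ in the definition of $h_1$ gives $Q\|x-y\|^2\le25/2$. Since also $-25/2\le h_1\le0$, the function $h$ is normalized.

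**Negative curvature.** Fix $x$ and its optimizer $y$. We show that $h_1$ violates (3) with $\gamma=1/2$ at $x$, unless $x$ is close to $\Gamma_{T+1}$.

*Case 1: $\partial c(y)$ has more than one point.* The points $x'$ with optimizer $y$ form a convex set that contains $x$ and another point. On this set, $h_1(x')=h_0(y)-Q\|x'-y\|^2$. Thus $h_1$ has second derivative $-2Q$ along a segment starting at $x$, which violates (3).

*Case 2: $\partial c(y)$ is a single point.* Let $(z,s)$ attain the minimum in $h_0(y)$. Then $Qz\in\partial c(y)$, so $z=2x-y$ and $h_1(x)=Q\|x-z\|^2-s^2/2$. For any $x'$ and any channel pair $(z',s')$,

$$h_1(x')\le\max_{y'}\big[\tfrac Q2\|y'-z'\|^2-Q\|x'-y'\|^2\big]-\tfrac{s'^2}2=Q\|x'-z'\|^2-\tfrac{s'^2}2 .$$

Suppose that $z$ is interior to a channel with unit direction $u$. Taking $x'=x+\tau u$ and $(z',s')=(z+\tau u,s+\tau)$ gives

$$h_1(x+\tau u)\le h_1(x)-s\tau-\tau^2/2$$

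for small $\tau$ of either sign. This violates (3). Otherwise $z\in\Gamma_{T+1}$, and $h_0(y)<0$ gives $\|x-z\|=\|y-z\|/2\le r_T/2\le1/10$.

Hence $\mathcal Z$ lies within distance $1/10$ of $\Gamma_{T+1}$.

**Locality.** Build $h_0^{(j)}$, $h_1^{(j)}$ and $h^{(j)}$ in the same way from levels $0,\dots,j$ alone. They depend only on $\Gamma_1,\dots,\Gamma_{j+1}$. For $m\ge1$, let $W_m$ be the closed $2r_m$-neighborhood of the union of the level-$m$ channels. We claim that $h=h^{(j)}$ on the open set outside $\bigcup_{m>j}W_m$.

Take $x$ in that set, and let $y$ be its optimizer for $h_1^{(j)}$. Since $-25\ell_j^2/2\le h_0^{(j)}<0$, we have $\|x-y\|\le r_j$. So $y$ is farther than $r_m$ from every channel of level $m>j$, and all terms of those levels are positive at $y$. Hence $h_0(y)=h_0^{(j)}(y)$, which gives $h_1(x)\ge h_1^{(j)}(x)$. The reverse inequality holds everywhere, and the claim follows.

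**Volume.** A ball of radius $r$ has volume at most $(2\pi e/n)^{n/2}r^n$. The $2r_m$-neighborhood of one level-$m$ channel is covered by at most $\sqrt Q$ balls of radius $3r_m$. There is one such channel per point of $\Gamma_m$, and the law of $W_m$ is translation invariant. Every fixed $x$ therefore satisfies

$$\Pr(x\in W_m)\le\sqrt Q\Big(\frac{3\sqrt{2\pi e}\,r_m}{2\ell_m}\Big)^n\le p:=\sqrt Q\big(31/\sqrt Q\big)^n .$$

**The query bound.** Consider an ideal run in which the $i$-th query is answered with the germ of $h^{(i-1)}$. Its $i$-th query depends only on the algorithm's randomness and on $\Gamma_1,\dots,\Gamma_{i-1}$. It is therefore independent of $W_m$ for every $m\ge i$.

Except with probability $T^2p$, the $i$-th query avoids $W_m$ for all $i\le m\le T$. On this event, locality and induction on $i$ show that the real and ideal runs coincide.

The output of the ideal run is independent of $\Gamma_{T+1}$. It lies within $1/4+1/10$ of that lattice with probability at most $(0.35\sqrt{2\pi e}/4)^n\le2^{-n}$. Adding the two probabilities proves the lemma. ∎

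## Appendix H. Proof of Theorem 3

Put $n=d-1\ge2$, $Q=\kappa/(4\gamma)$ and $\gamma_d=\kappa/(4\cdot372^4)$. Then $\gamma\le\gamma_d$ implies $Q\ge625$. Apply Lemma 4 to the function of Lemma 5, built for $2dT$ queries. An algorithm with no queries is treated using the function built for one query, where the ideal and real runs coincide and the bound below still applies.

Since $\epsilon<1$, every SOSP $(x,y)$ of $F$ has $x\in\mathcal I$. Restricting (3) to the $y$ directions shows that $h$ satisfies (3) at $y$ with tolerance $\gamma/\kappa=1/(4Q)$. Thus $y\in\mathcal Z$.

By Lemma 4(c), a successful algorithm yields one that makes at most $2dT$ local queries to $h$ and comes within $1/4$ of $\mathcal Z$ with probability at least $1/2$. Lemma 5 then gives

$$(2dT)^2\,31^nQ^{-(n-1)/2}\ge\tfrac12-2^{-n}\ge\tfrac14 .$$

For $n\ge2$ we have $4d\cdot31^{n/2}\le372^{\,n-1}$. Therefore

$$T\ge(Q/372^4)^{(n-1)/4}=(\gamma_d/\gamma)^{(d-2)/4}.\qquad∎$$
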